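# On the optimal variance of spherical Monte Carlo simulations for a given region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical Monte Carlo estimates a multivariate normal probability by averaging over a randomly rotated set of $N$ unit vectors. This paper asks how small the variance can be when the set is tailored to the event. First, fix $d\ge3$ and a region of $S^{d-1}$ of finite perimeter that is not integrated exactly by one antipodal pair. For each $\varepsilon>0$, we show that every set has variance at least $cN^{-d/(d-2)-\varepsilon}$. The exponent is sharp in every even dimension: a quadratic cone attains it with points on two orthogonal subspaces, while every optimal packing is worse on this cone by a power of $N$. For proper convex polyhedral cones with interior, half-spaces excepted, the optimal order is the classical $N^{-d/(d-1)}$. Second, for $N$ exponential in $d$, we determine the optimal variance of the antithetic estimator for every Borel event, up to constants independent of the event and of $d$. In particular, no centrally symmetric kissing configuration gains more than a factor $C\sqrt d$ over independent antithetic sampling.

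*Keywords:* spherical, simulation, variance reduction, discrepancy, kissing number.

## 1. Introduction

Multivariate normal probabilities enter the likelihoods of probit models, the critical values of multiple tests, and the distributions of ratios of quadratic forms, cf. Genz and Bretz (2009). After an affine change of variables, each has the form

$$p=P\{Z\in B\},\qquad Z\sim N_d(0,I),\quad B\subset\mathbb R^d. \tag{1}$$

Spherical Monte Carlo methods write $Z$ as a radius times a direction, and take the directions from a random rotation of a fixed set $V$, cf. Deák (1980) and Monahan and Genz (1997). Teng, Kang and Fuh (2013) bounded the variance in terms of the cardinality and minimal distance of $V$. This led them to optimal packings, and in particular to kissing configurations. An upper bound leaves two questions open. What is the smallest variance that $N$ points can achieve for a given event? And do optimal packings achieve it?

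In discrepancy theory, the variance is the mean square discrepancy of $V$ with respect to the rotations of one set. Beck (1984) proved that, for spherical caps *averaged over all radii*, its optimal order is $N^{-d/(d-1)}$. Less is known without this averaging, even for caps. Bilyk, Mastrianni and Steinerberger (2023) and Brandolini, Gariboldi, Gigante and Monguzzi (2024) recovered Beck's bound for certain rational multiples of $\pi$. Brandolini, Gariboldi and Gigante (2022) proved the lower bound $N^{-1-3/(d-1)-\varepsilon}$ for almost every radius. These arguments need each harmonic coefficient of the cap to be large. A general region may have infinitely many vanishing coefficients, and $V$ may be designed to exploit them.

This paper has two parts. In the first, the dimension is fixed. We show that the universal exponent for regions of finite perimeter is not Beck's: it is at most $d/(d-2)$, with equality for even $d$. The extremal rule is a higher-dimensional form of antithetic variates, in which a subspace is paired with its orthogonal complement. It shows that the packing criterion can lose a power of $N$. For orthant probabilities, in contrast, no choice of $V$ improves on Beck's rate.

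In the second part, the dimension grows and $N$ is exponential in $d$, as it is for maximal kissing configurations. Here no regularity is needed. For every Borel event, the optimal variance is comparable to $1/N$ times the sensitivity of the event to a rotation by the angle $d^{-1/2}$.

Several of our tools are classical. The spectral formula for the variance can be found in Pilleboue et al. (2015). The use of nearly nonnegative kernels goes back to Delsarte, Goethals and Seidel (1977); see Bilyk and Dai (2019) for discrepancy. What is new is to build the kernel from the spectrum of the region itself, so that vanishing coefficients do no harm. Other borrowed ideas are credited where they are used.

In §2 we formulate the problem and give the results in fixed dimension. §3 treats high-dimensional cases and kissing configurations, and §4 concludes. All proofs of theorems are in the appendices.

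## 2. The optimal variance in fixed dimension

### 2.1. Problem formulation

Throughout, $d\ge3$, $\sigma$ is the uniform probability measure on $S^{d-1}$, and $T$ is a uniformly distributed orthogonal matrix. A *region* is a Borel set $A\subset S^{d-1}$. If $B$ in (1) is the cone over $A$, then $p=\sigma(A)$. This covers centred orthant probabilities and ratios of quadratic forms. General events are treated in §3.

For a finite set $V\subset S^{d-1}$, with repetitions allowed, define

$$g_A^V(T)=\frac1{|V|}\sum_{v\in V}I_A(Tv),\qquad R_N(A)=\inf_{|V|\le N}\operatorname{Var}\big(g^V_A(T)\big).$$

The infimum lets $V$ depend on $A$. Call $A$ *degenerate* if $I_A(u)+I_A(-u)$ is almost everywhere constant, as for a hemisphere. Then one antipodal pair has variance zero.

Let $(u,\xi)$ be a uniform orthonormal pair, and put $u_\theta=u\cos\theta+\xi\sin\theta$. We say that $A$ has *finite perimeter* if

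$$\chi_A(\theta):=P\{I_A(u)\ne I_A(u_\theta)\}\le C_A\theta\qquad(\theta>0). \tag{2}$$

This holds if $A$ meets every great circle in a bounded number of arcs, hence for convex cones and semialgebraic cones.

We write $x\asymp y$ when $x/y$ lies between two positive constants. In §2, constants may depend on $d$ and $A$ but not on $N$.

### 2.2. Variance reduction on the spherical integral

**Theorem 2.2.1.** *Let $A\subset S^{d-1}$ be a nondegenerate region of finite perimeter. For every $\varepsilon>0$ there are $c,C>0$ such that, for all $N\ge1$,*

$$cN^{-\frac d{d-2}-\varepsilon}\le R_N(A)\le CN^{-\frac d{d-1}}.$$

*The lower bound remains true if the points carry arbitrary nonnegative weights summing to one.*

The proof is in Appendix B. The upper bound is the usual one for stratified sampling, cf. Beck (1984) and Brandolini et al. (2019), so the content is the lower bound.

For $d\ge5$, the theorem shows that the number of points in a randomly rotated copy of $A$ must fluctuate by a power of $N$. It applies to every cap of radius in $(0,\pi)$ other than $\pi/2$. For $d\ge5$ this improves the exponent of Brandolini, Gariboldi and Gigante (2022) and removes their exceptional null set of radii.

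Both exponents in Theorem 2.2.1 are attained, the first when $d$ is even. For $d=2m$, put

$$q(u)=u_1^2+\dots+u_m^2-u_{m+1}^2-\dots-u_{2m}^2,\qquad Q=\{u\in S^{d-1}:q(u)>0\}.$$

Let $d_{\min}(V)$ be the minimal distance between points of $V$.

**Theorem 2.2.2.** *Let $d=2m\ge4$.*

1. *We have $R_N(Q)\asymp N^{-d/(d-2)}$. This order is attained by sets lying in two orthogonal $m$-dimensional subspaces.*
2. *For every $\kappa>0$ there is $c>0$ such that every $N$-point set with $d_{\min}(V)\ge\kappa N^{-1/(d-1)}$ satisfies $\operatorname{Var}(g_Q^V(T))\ge cN^{-1-2/(d-1)}$.*

The proof is in Appendix C. Part 2 applies to sets of maximal $d_{\min}$ for given cardinality, and to sets of maximal cardinality for given $d_{\min}$. These are the two criteria of Teng, Kang and Fuh (2013). On $Q$, both lose at least a factor of order $N^{2/((d-1)(d-2))}$.

The mechanism in part 1 is that, for almost every $m$-dimensional subspace $E$, the fractions of the unit spheres of $E$ and $E^\perp$ that lie in $Q$ add up to exactly one. It therefore suffices to integrate over two spheres of dimension $m-1$. For $d=4$, place $N/2$ equally spaced points on each of two orthogonal great circles. Each circle meets a rotated copy of $Q$ in at most two arcs, so almost every such copy contains $N/2$ points, up to an error of at most four. Thus the power growth above fails in $S^3$.

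**Theorem 2.2.3.** *Let $A$ be the intersection of $S^{d-1}$ with a convex polyhedral cone that has nonempty interior and is neither a half-space nor $\mathbb R^d$. Then $R_N(A)\asymp N^{-d/(d-1)}$.*

The proof is in Appendix D. For the corresponding Fourier decay of Euclidean polyhedra, see Brandolini, Colzani and Travaglini (1997).

## 3. High-dimensional cases

### 3.1. General events and the radial integral

Let $B\subset\mathbb R^d$ be any Borel set, and put

$$H(r,u)=\tfrac12\big(I_B(ru)+I_B(-ru)\big).$$

Below, all radii are independent $\chi(d)$ variables, independent of the directions. The crude antithetic estimator is $\hat p_{AT}=H(r,u)$ with $u$ uniform. For a centrally symmetric set $V=V^+\cup(-V^+)$, the estimator of Teng, Kang and Fuh (2013) is

$$\hat p^V_{AT}=\frac1{|V^+|}\sum_{v\in V^+}H(r_v,Tv).$$

Let $\bar R_N(B)$ be the infimum of its variance over such sets with $|V|\le N$. Define the sensitivity of $B$ at angle $\theta$ by

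$$\psi(\theta)=\tfrac12E\big(H(r,u)-H(r',u_\theta)\big)^2 .$$

**Theorem 3.1.1.** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge3$, $N\ge2$ and Borel sets $B\subset\mathbb R^d$.*

1. *$\bar R_N(B)\ge cN^{-1-C/d}\,\psi(d^{-1/2})$, and $\psi(d^{-1/2})\ge c\,d^{-1/2}\operatorname{Var}(\hat p_{AT})$.*
2. *If $N\ge e^{ad}$ with $a>0$, then $\bar R_N(B)\le C_a\,\psi(d^{-1/2})/N$, where $C_a$ depends only on $a$.*

*Consequently, for $e^{ad}\le N\le e^{bd}$,*

$$\bar R_N(B)\asymp\frac{\psi(d^{-1/2})}N,$$

*with constants depending only on $a$ and $b$. If $B$ is the cone over a region $A$, the same bounds hold for $R_N(A)$.*

The proof is in Appendix E. The set in part 2 is drawn from a distribution that does not depend on $B$, and it works for each given $B$ with probability at least $1/3$. At these sizes, tailoring $V$ to the event is therefore worth only a constant factor.

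### 3.2. The linkage to the kissing number problem

A kissing configuration is a set with $d_{\min}(V)\ge1$. By comparing volumes, it has at most $3^d$ points. The maximal kissing number is at least $e^{ad}$ for an absolute $a>0$, cf. Wyner (1965). Theorem 3.1.1 therefore gives the following.

**Corollary 3.2.1.** *There is an absolute constant $C$ such that, for every $d\ge3$, every centrally symmetric kissing configuration $V$ and every Borel set $B$,*

$$\operatorname{Var}(\hat p_{AT}^V)\ge\frac{\operatorname{Var}(\hat p_{AT})}{C\sqrt d\,|V|}.$$

*If $N$ is the maximal kissing number, then $\bar R_N(B)\asymp\psi(d^{-1/2})/N$ with absolute constants.*

Independent antithetic sampling with $|V|$ evaluations has variance $2\operatorname{Var}(\hat p_{AT})/|V|$. So an exponentially large kissing configuration gains at most a factor of order $\sqrt d$. Among all sets of that size this order is attained, since the cone over $Q$ has $\operatorname{Var}(\hat p_{AT})=1/4$ and $\psi(\theta)\le\theta/\pi$.

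## 4. Conclusion

We have located the limits of spherical Monte Carlo when the point set is chosen with full knowledge of the event. In fixed dimension, nondegenerate regions of finite perimeter have variance exponents between $d/(d-1)$ and $d/(d-2)$. Orthants lie at one end, and in even dimension a quadratic cone lies at the other. At exponential sizes, one sensitivity of the event determines the optimal variance.

Some questions are not settled here. We do not know whether $d/(d-2)$ is sharp for odd $d$, or whether $\varepsilon$ can always be removed from Theorem 2.2.1. Without finite perimeter, we obtain only the exponent $1+C/d$ of Theorem 3.1.1. We do not show that maximal kissing configurations themselves attain the optimum in Corollary 3.2.1. Negative weights and adaptive sampling are not covered.

## Appendix A. Preliminaries

Put $\nu=(d-2)/2$. Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, with dimension $d_k$ and orthonormal basis $(Y_{kl})$ in $L^2(\sigma)$. Let $P_k$ be the Gegenbauer polynomial of index $\nu$, normalized by $P_k(1)=1$. For a probability measure $\mu$ on the sphere, the addition theorem gives

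$$\mathcal E_k(\mu):=\iint P_k(x\cdot y)\,d\mu(x)\,d\mu(y)=\frac1{d_k}\sum_l\Big(\int Y_{kl}\,d\mu\Big)^2\ge0 .$$

We identify a finite set with its uniform measure. If a bounded Borel function $f$ has components $f_k\in\mathcal H_k$, then $Ef(Tx)f(Ty)=\sum_k\|f_k\|^2P_k(x\cdot y)$. Hence

$$\operatorname{Var}\int f(Tx)\,d\mu(x)=\sum_{k\ge1}\|f_k\|^2\mathcal E_k(\mu). \tag{A.1}$$

Let $h(u)=E[H(r,u)\mid u]$, and set

$$w_k=\|h_k\|^2\ \ (k\ge1),\qquad w_\infty=E\operatorname{Var}(H\mid u),\qquad W(K)=w_\infty+\sum_{k>K}w_k .$$

Sums over $k$ run over positive integers unless stated otherwise, and $w_k=0$ for odd $k$. For the cone over $A$, the function $h$ is the even part of $I_A$ and $w_\infty=0$. It follows that

$$\operatorname{Var}(g_A^V)\ge\sum_kw_k\mathcal E_k(V),\qquad
\operatorname{Var}(\hat p^V_{AT})=\frac{w_\infty}{|V^+|}+\sum_kw_k\mathcal E_k(V^+), \tag{A.2}$$

$$\psi(\theta)=w_\infty+\sum_kw_k\big(1-P_k(\cos\theta)\big). \tag{A.3}$$

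The first inequality in (A.2) holds for weighted sets as well.

**Lemma A.1.** *Let $0\le c_k\le w_k$ and $F=\sum_kc_kP_k$. For a probability measure $\mu=\sum_{i=1}^N\omega_i\delta_{v_i}$,*

$$\sum_kw_k\mathcal E_k(\mu)\ge\sum_{i,j}\omega_i\omega_jF(v_i\cdot v_j).$$

*If $F\ge-\eta$ on $[0,1]$ with $\eta\ge0$, the right side is at least $F(1)/N-\eta$.*

*Proof.* The first claim follows from $\mathcal E_k\ge0$. For the second, note that $F$ is even and $\sum_i\omega_i^2\ge1/N$. ∎

**Lemma A.2.** *For $k\ge1$ and $0<\theta<\pi$,*

$$d_kP_k(\cos\theta)^2\sin^{2\nu}\theta\le3d,\qquad |P_k(\cos\theta)|\le3d\Big(\frac{2\nu}{ek\sin\theta}\Big)^\nu. \tag{A.4}$$

*Proof.* Erdélyi, Magnus and Nevai (1994) proved that the orthonormal Jacobi polynomials $p_k$ with parameters $\alpha,\beta\ge-1/2$ satisfy

$$(1-x)^{\alpha+1/2}(1+x)^{\beta+1/2}p_k(x)^2\le\frac{2e}\pi\Big(2+\sqrt{\alpha^2+\beta^2}\Big).$$

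Take $\alpha=\beta=(d-3)/2$. The weight then has mass at most $2$, which gives the first inequality. The second follows from $d_k\ge k^{d-2}/(d-2)!$ and $n!\le e\sqrt n\,(n/e)^n$. ∎

We also use Darboux's formula (Szegő, 1975, Theorem 8.21.8). For fixed $d$ and $0<\theta<\pi$, as $k\to\infty$,

$$\sqrt{d_k}\,P_k(\cos\theta)\sin^\nu\theta=c_d\cos\big((k+\nu)\theta-\nu\pi/2\big)+o(1),\qquad c_d>0. \tag{A.5}$$

**Lemma A.3.** *Let $A$ have finite perimeter, and let $\mu$ be uniform on a great sphere of dimension $n$, where $1\le n\le d-1$. For every $M$ there is an $M$-point set $V$ on this sphere with*

$$E\big(g_A^V(T)-\mu(T^{-1}A)\big)^2\le CM^{-1-1/n}.$$

*Proof.* Partition the great sphere into $M$ cells of equal measure and diameter at most $CM^{-1/n}$ (Leopardi, 2009). Draw independent uniform points $x_i,x_i'$ in the $i$th cell, and let $V=\{x_i\}$. Given $T$, the mean of $g_A^V(T)$ is $\mu(T^{-1}A)$. The mean square error over both $V$ and $T$ is therefore

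$$\frac1{2M^2}\sum_iP\{I_A(Tx_i)\ne I_A(Tx_i')\}.$$

By (2), each probability is at most $CM^{-1/n}$. Some realization of $V$ is no worse than the mean. ∎

## Appendix B. Proof of Theorem 2.2.1

The upper bound is Lemma A.3 with $n=d-1$. We prove the lower bound in three steps.

**Step 1: $W(K)\sim\kappa/K$ for some $0<\kappa<\infty$.**

For any region $D$, the function $\chi_D$ is continuous and subadditive, and it vanishes at $0$. By Fekete's argument,

$$\lim_{\theta\downarrow0}\chi_D(\theta)/\theta=\sup_{\theta>0}\chi_D(\theta)/\theta.$$

The function $h$ takes values in $\{0,\frac12,1\}$. Its level sets $D_0,D_{1/2},D_1$ satisfy $\chi_{D_i}\le2\chi_A$. Checking the possible pairs of values gives

$$\psi=\tfrac14\chi_{D_0}+\tfrac14\chi_{D_1}-\tfrac18\chi_{D_{1/2}},\qquad\psi\ge\tfrac18\chi_{D_i}.$$

Since $A$ is nondegenerate, some $D_i$ has measure strictly between $0$ and $1$, and then $\chi_{D_i}\not\equiv0$. Thus $\psi(\theta)/\theta$ is bounded and has a positive limit at $0$.

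Let $\Theta_t$ be the distance from its starting point, at time $t$, of the diffusion generated by the spherical Laplacian. Then $EP_k(\cos\Theta_t)=e^{-k(k+d-2)t}$. As $t\to0$, the variable $\Theta_t/\sqrt t$ is bounded in $L^2$ and converges in law to a multiple of a $\chi(d-1)$ variable. By (A.3),

$$\sum_kw_k\big(1-e^{-k(k+d-2)t}\big)=E\psi(\Theta_t)\sim c\sqrt t,\qquad c>0.$$

By Karamata's Tauberian theorem, a finite measure $\lambda$ with $\int(1-e^{-tx})\,d\lambda(x)\sim c\sqrt t$ has $\lambda((x,\infty))\sim c/\sqrt{\pi x}$ (Bingham, Goldie and Teugels, 1987, Corollary 8.1.7). This proves the claim. In particular, $W(K)\le C/K$ for all $K>0$.

**Step 2: a kernel that is positive near the diagonal.**

Fix $0<\alpha<\nu$ and put

$$G_K(\theta)=\sum_kw_k\,k^{1+\alpha}e^{-k^2/K^2}P_k(\cos\theta).$$

We claim that there are $\theta_0,K_0,c>0$ such that, for $K\ge K_0$,

$$G_K(\theta)>0\quad(0\le\theta\le\theta_0),\qquad G_K(0)\ge cK^\alpha. \tag{B.1}$$

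Consider any sequence with $\theta\to0$ and $K\to\infty$, and put $s=\max(\theta,1/K)$. Along a subsequence, $\theta/s\to a$ and $1/(Ks)\to b$, where $\max(a,b)=1$. To prove (B.1), it suffices to show that $s^\alpha G_K(\theta)$ has a positive limit along this subsequence.

Define the measure $\lambda_s=s^{-1}\sum_kw_k\delta_{ks}$. Then

$$s^\alpha G_K(\theta)=\int t^{1+\alpha}e^{-t^2/(Ks)^2}P_{t/s}(\cos\theta)\,d\lambda_s(t). \tag{B.2}$$

By Step 1, $\lambda_s((t,\infty))$ is at most $C/t$ and tends to $\kappa/t$. So $\lambda_s$ converges to $\kappa t^{-2}dt$ on compact subintervals of $(0,\infty)$.

The two ends of the integral are uniformly small. Summing over dyadic intervals, the range $t<\delta$ contributes $O(\delta^\alpha)$. For large $t$ the integrand is $O(t^{1+\alpha-\nu})$: this follows from (A.4) if $s=\theta$, and from the Gaussian factor if $s=1/K$. So the range $t>R$ contributes $O(R^{\alpha-\nu})$.

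Let $\zeta$ be a coordinate of a uniform point of $S^{d-2}$, and let $\Omega(t)=Ee^{it\zeta}$. Then $\Omega(t)=O(t^{-\nu})$. Laplace's formula

$$P_k(\cos\theta)=E(\cos\theta+i\zeta\sin\theta)^k$$

shows that $P_{t/s}(\cos\theta)-\Omega(at)\to0$, uniformly for bounded $t$. Thus (B.2) tends to $\kappa J(a,b)$, where

$$J(a,b)=\int_0^\infty t^{\alpha-1}e^{-b^2t^2}\Omega(at)\,dt .$$

It remains to check that $J(a,b)>0$. Put $n=d-1$. For $b>0$, $J(a,b)$ is a positive constant times

$$\int_{\mathbb R^n}|y|^{\alpha-n}e^{-b^2|y|^2}\cos(ay_1)\,dy.$$

Write $|y|^{\alpha-n}$ as a constant times $\int_0^\infty x^{(n-\alpha)/2-1}e^{-x|y|^2}dx$ and integrate in $y$. This gives

$$J(a,b)=c_{n,\alpha}\int_0^\infty x^{(n-\alpha)/2-1}(x+b^2)^{-n/2}\exp\Big(-\frac{a^2}{4(x+b^2)}\Big)dx>0.$$

If $b=0$, then $a=1$. Since $\alpha<\nu$, dominated convergence gives $J(1,b)\to J(1,0)$ as $b\downarrow0$. Fatou's lemma in the last display then gives $J(1,0)>0$. This proves (B.1).

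**Step 3: conclusion.**

For $\theta_0\le\theta\le\pi/2$, (A.4) and Step 1 give

$$|G_K(\theta)|\le C\theta_0^{-\nu}\sum_kw_kk^{1+\alpha-\nu}\le C',$$

uniformly in $K$. Let $M=\max_{t>0}t^{1+\alpha}e^{-t^2}$. Apply Lemma A.1 with

$$c_k=M^{-1}w_k(k/K)^{1+\alpha}e^{-k^2/K^2}\le w_k.$$

Every weighted set of at most $N$ points then has variance at least

$$M^{-1}K^{-1-\alpha}\big(cK^\alpha/N-C'\big).$$

Take $K=(2C'N/c)^{1/\alpha}$, enlarging $C'$ if necessary so that $K\ge K_0$. The variance is at least $c'N^{-1-1/\alpha}$. Since $\alpha<\nu$ is arbitrary and $1+1/\nu=d/(d-2)$, the theorem follows. ∎

## Appendix C. Proof of Theorem 2.2.2

**The spectrum of $Q$.** Under $\sigma$, the variable $q$ has density $\varrho(x)\propto(1-x^2)^{m/2-1}$ on $[-1,1]$. Let $\varphi_j$ be the orthonormal polynomials for $\varrho$.

The polynomials on the sphere that are invariant under $O(m)\times O(m)$ are the polynomials in $q$. By averaging over this group, $\varphi_j(q)$ is orthogonal to all polynomials of degree below $2j$, so it lies in $\mathcal H_{2j}$. Hence it spans the invariant part of $\mathcal H_{2j}$, and there are no invariant harmonics of odd degree. Harmonics of this kind also underlie the examples of Provenzano and Savo (2023) for the Pompeiu problem.

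The differential equation $\big((1-x^2)\varrho\,\varphi_j'\big)'=-j(j+m-1)\varrho\,\varphi_j$ gives, for $j\ge1$,

$$\int_Q\varphi_j(q)\,d\sigma=\frac{\varrho(0)\,\varphi_j'(0)}{j(j+m-1)}.$$

This vanishes for even $j$. The polynomials $\varphi_j'/\sqrt{j(j+m-1)}$ are orthonormal for the weight $(1-x^2)\varrho$. For odd $j$ they are nonzero at $0$, and (A.5) in dimension $m+3$ gives $|\varphi_j'(0)|\asymp j$. Thus

$$w_k\asymp k^{-2}\quad\text{for }k\equiv2\pmod 4, \tag{C.1}$$

and $I_Q$ has no other components of positive degree.

**The upper bound.** The sets $\{q=1\}$ and $\{q=-1\}$ are orthogonal great spheres of dimension $m-1$. Let $\mu_+$ and $\mu_-$ be their uniform measures, and put $\mu=(\mu_++\mu_-)/2$. This measure is invariant under $O(m)\times O(m)$. For odd $j$,

$$\int\varphi_j(q)\,d\mu=\tfrac12\big(\varphi_j(1)+\varphi_j(-1)\big)=0.$$

Hence $\mathcal E_k(\mu)=0$ for $k\equiv2\pmod4$. By (A.1) and (C.1), $\mu(T^{-1}Q)=1/2$ almost surely.

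Apply Lemma A.3 to each of $\mu_\pm$ with $M=\lfloor N/2\rfloor$, and take the union of the two sets. Its variance is at most $CN^{-1-1/(m-1)}=CN^{-d/(d-2)}$.

**The lower bounds.** We use the Poisson kernel

$$\mathcal P(z,x)=\sum_{k\ge0}z^kd_kP_k(x)=\frac{1-z^2}{(1-2zx+z^2)^{d/2}},\qquad|z|<1.$$

For $0<\delta\le1/2$ and $\rho=1-\delta$, put

$$F_0(x)=\sum_{k\equiv2\ (4)}\rho^kd_kP_k(x)=\tfrac14\big[\mathcal P(\rho,x)+\mathcal P(-\rho,x)-\mathcal P(i\rho,x)-\mathcal P(-i\rho,x)\big].$$

We have $\mathcal P(\pm\rho,x)\ge0$ and $\mathcal P(\rho,1)\ge\delta^{1-d}$. Also $|\mathcal P(\pm i\rho,x)|\le2\max(\delta,|x|)^{-d/2}$. Finally,

$$\rho^kd_k\le C\delta^{-d}k^{-2}. \tag{C.2}$$

By (C.1) and (C.2), Lemma A.1 applies to $F=c\delta^dF_0$. For a set of $N$ points, it gives

$$\operatorname{Var}(g_Q^V)\ge c\,\delta^d\Big[\frac{\delta^{1-d}}{4N}-\frac1{N^2}\sum_{i,j}\max(\delta,|v_i\cdot v_j|)^{-d/2}\Big]. \tag{C.3}$$

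The subtracted term is at most $\delta^{-d/2}$. With $\delta=\frac12(8N)^{-1/\nu}$, it is at most half the first term. So the variance is at least $c\delta/(8N)$, which proves part 1.

For part 2, put $\ell=N^{-1/(d-1)}$. The caps of radius $\min(\kappa,1)\ell/2$ around the points are disjoint. Comparing their volume with that of a zone shows that, for each $i$, at most $C_\kappa N(t+\ell)$ indices $j$ satisfy $|v_i\cdot v_j|\le t$. Since $d/2>1$, a dyadic sum bounds the subtracted term in (C.3) by $C_\kappa(\delta+\ell)\delta^{-d/2}$.

Take $\delta=\eta\ell^2$. The first term then equals $\frac14\eta^{-\nu}\ell\,\delta^{-d/2}$. For a small constant $\eta$, it is at least twice the subtracted term. The variance is therefore at least $c\delta/(8N)=c'N^{-1-2/(d-1)}$. ∎

## Appendix D. Proof of Theorem 2.2.3

The upper bound is Lemma A.3. For the lower bound, we first show that $w_k\ge ck^{-2}$ for all even $k\ge k_0$.

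Choose a facet $\Phi$ of the cone, with outer unit normal $\mathbf n$. As the cone is not a half-space, $\Phi$ is a proper convex subcone of $\mathbf n^\perp$. So there is a unit vector $z\in\mathbf n^\perp$ with $x\cdot z\ge0$ on $\Phi$.

The vector field $X(x)=(x\cdot z)\mathbf n-(x\cdot\mathbf n)z$ generates a rotation. It is divergence free, and $\partial_X$ maps $\mathcal H_k$ into itself with norm at most $k$. Put $Y_k(x)=\sqrt{d_k}P_k(\mathbf n\cdot x)$, which has norm one. For even $k$, the Cauchy–Schwarz inequality and the divergence theorem give

$$k\sqrt{w_k}\ge\Big|\int_A\partial_XY_k\,d\sigma\Big|=c\,\Big|\sum_{\Phi'}\int_{\Phi'\cap S^{d-1}}Y_k\,(X\cdot\mathbf n')\,dS\Big|,$$

where $\Phi'$ runs over the facets and $\mathbf n'$ is its outer normal.

The facet $\Phi$ contributes $\sqrt{d_k}P_k(0)\int_{\Phi\cap S^{d-1}}x\cdot z\,dS$. By (A.5), the absolute value of this term tends to a positive limit along even $k$.

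Every other facet has $\mathbf n'\ne\pm\mathbf n$. On such a facet, the angle $\theta$ between $x$ and $\mathbf n$ has an absolutely continuous distribution. Moreover, $\sin^{-\nu}\theta$ is integrable there, because the facet meets the sphere in dimension $d-2>\nu$. By (A.4), (A.5), dominated convergence and the Riemann–Lebesgue lemma, its contribution tends to zero. This proves the bound on $w_k$.

With the notation of Appendix C, now put

$$F_0(x)=\sum_{k\ge k_0,\ k\text{ even}}\rho^kd_kP_k(x)=\tfrac12\big[\mathcal P(\rho,x)+\mathcal P(-\rho,x)\big]+O(1).$$

By (C.2), which holds in every dimension, Lemma A.1 applies to $c\delta^dF_0$. The variance is therefore at least

$$c\delta^d\big(\delta^{1-d}/(2N)-C\big).$$

Taking $\delta$ to be a small multiple of $N^{-1/(d-1)}$ finishes the proof. ∎

## Appendix E. Proof of Theorem 3.1.1

In this appendix, all constants are absolute unless indicated. Put $a_k=k(k+d-2)/(d-1)$. Then $a_k\ge k$ and $a_k=P_k'(1)=\max_{[-1,1]}|P_k'|$.

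**Lemma E.1.** *Let $k\ge2$ be even and $0\le\theta\le\pi/2$. Then*

$$1-P_k(\cos\theta)\asymp\min(1,a_k\theta^2). \tag{E.1}$$

*If also $k\ge5d$ and $x=k\theta/d$, then*

- *(a) $P_k(\cos\theta)\ge e^{-2dx^2}$ for $x\le1/10$;*
- *(b) $P_k(\cos\theta)\ge-e^{-c_0d}$;*
- *(c) $|P_k(\cos\theta)|\le(C_0/x)^\nu$.*

*Proof.* There are three unit vectors with all pairwise angles equal to $\theta$. Applying $\mathcal E_k\ge0$ to them gives $P_k(\cos\theta)\ge-1/2$.

Let $\theta_1<\dots<\theta_{k/2}$ be the zeros of $P_k(\cos\theta)$ in $(0,\pi/2)$. Then

$$P_k(\cos\theta)=\prod_i\Big(1-\frac{\sin^2\theta}{\sin^2\theta_i}\Big),\qquad\sum_i\frac2{\sin^2\theta_i}=a_k. \tag{E.2}$$

For $\theta\le\theta_1$, this gives $P_k(\cos\theta)\le\exp(-a_k\sin^2\theta/2)$. The successive local maxima of $|P_k(\cos\theta)|$ decrease on $[0,\pi/2]$ (Szegő, 1975, Theorem 7.33.1), and the first one after $\theta_1$ comes from a negative value. So $|P_k(\cos\theta)|\le1/2$ for $\theta\ge\theta_1$. This proves the lower bound in (E.1). The upper bound follows from $|P_k'|\le a_k$ and $|P_k|\le1$.

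Now let $k\ge5d$, so that $a_k\le2k^2/d$. The function $y=\sin^\nu\theta\,P_k(\cos\theta)$ satisfies

$$y''=\Big(\frac{\nu(\nu-1)}{\sin^2\theta}-(k+\nu)^2\Big)y .$$

It is positive on $(0,\theta_1)$ and vanishes at both ends, so it is not convex there. For $d\ge6$ it follows that

$$\sin\theta_1\ge\frac{\nu-1}{k+\nu}\ge\frac{\nu-1}{1.1k}\ge\frac d{7k}. \tag{E.3}$$

For $d\le5$, the bound $\sin\theta_1\ge d/(7k)$ follows from $\sin^2\theta_1\ge2/a_k$.

If $x\le1/10$, each ratio in the product in (E.2) is thus at most $1/2$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, we get $P_k(\cos\theta)\ge e^{-a_k\theta^2}$, which proves (a).

If $P_k(\cos\theta)<0$, then $\theta>\theta_1$. For $d\ge6$, (A.4) and (E.3) then give

$$|P_k(\cos\theta)|\le3d\Big(\frac{2.2\,\nu}{e(\nu-1)}\Big)^\nu\le12d\,(0.81)^\nu.$$

Together with the bound $-1/2$, this proves (b). Part (c) follows from (A.4), because $\nu\ge d/6$. ∎

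The next lemma uses the fact that $H$ takes only three values. The subadditivity argument is that of Kindler, Kirshner and O'Donnell (2018); a related one appears in Kolountzakis and Wolff (1999).

**Lemma E.2.** *For $K\ge d$, $L\ge1$ and $0<\delta\le1$,*

$$W(LK)\ge cL^{-2}W(K),\qquad W(5d)\asymp\psi(d^{-1/2}),\qquad W(\delta d)\le C\delta^{-1}\psi(d^{-1/2}).$$

*Moreover, $\operatorname{Var}(\hat p_{AT})\le C\sqrt d\,\psi(d^{-1/2})$.*

*Proof.* For $0<\theta\le1$, put

$$\Lambda(\theta)=w_\infty+\sum_kw_k\min(1,a_k\theta^2),\qquad U(\theta)=w_\infty+\sum_{a_k\theta^2>1}w_k .$$

By (A.3) and (E.1), $\psi\asymp\Lambda$.

A difference $t$ of two values of $H$ satisfies $|t|/2\le t^2\le|t|$. Apply the triangle inequality along $n$ equal steps of a great circle, with independent radii at the intermediate points. This gives $\psi(\theta)\le2n\psi(\theta/n)$. Hence

$$\Lambda(\theta)\le C_1n\,\Lambda(\theta/n)\le C_1n\big(\Lambda(\theta)/n^2+U(\theta)\big). \tag{E.4}$$

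Taking $n=\lceil2C_1\rceil$ shows that $U\asymp\Lambda$.

For real $K\ge d$, we have $W(K)=U(a_K^{-1/2})$ and $a_K\asymp K^2/d$. Also $\Lambda(\theta/L)\le\Lambda(\theta)\le L^2\Lambda(\theta/L)$. Therefore $W(K)\asymp\Lambda(\sqrt d/K)$, which gives the first two claims. The third follows from $a_k\ge k$.

Finally, $\operatorname{Var}(\hat p_{AT})=\Lambda(1)$. The first inequality in (E.4), with $n=\lceil\sqrt d\,\rceil$, gives the last claim. ∎

We now combine widely separated degrees, so that each covers the negative values of the next. De Oliveira Filho and Vallentin (2010) used this device for sets avoiding several distances.

**Lemma E.3.** *There are $c_1>0$ and an integer $L\ge2$ with the following property. Let $\gamma=e^{-c_1d}$, and let $k_1,\dots,k_J$ be even integers with $k_1\ge5d$ and $k_{j+1}\ge Lk_j$. Then*

$$\sum_{j=1}^J\gamma^{J-j}P_{k_j}(\cos\theta)\ge-\gamma^J\qquad(0\le\theta\le\pi/2).$$

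*Proof.* Take $c_1=c_0/2$, and choose $0<\eta\le1/10$ with $2\eta^2\le c_1/2$. Put $x_j=k_j\theta/d$, and let $i$ be the number of indices with $x_j\le\eta$. We bound the terms using Lemma E.1.

By (a), the terms with $j\le i$ are positive. If $i\ge1$, the $i$th term is at least $\gamma^{J-i}\gamma^{1/2}$.

By (b), the term $j=i+1$, if present, is at least $-\gamma^{J-i}\gamma$.

For $l\ge2$ we have $x_{i+l}\ge\eta L^{l-1}$. If $L$ is a large enough absolute constant, (c) and $\nu\ge d/6$ give

$$|P_{k_{i+l}}(\cos\theta)|\le L^{-ld/24}\le c_12^{-l}\gamma^{l+1}.$$

So the terms with $j>i$ sum to at least

$$-\gamma^{J-i}\gamma(1+c_1/2)\ge-\gamma^{J-i}\gamma^{1/2}.$$

The whole sum is thus nonnegative if $i\ge1$, and at least $-\gamma^J$ if $i=0$. ∎

**Proof of part 1.** The second inequality is in Lemma E.2. For the first, we may assume $W(5d)>0$. Put $J=\lceil\log(2N)/(c_1d)\rceil$, so that $\gamma^J\le1/(2N)$.

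Starting from $K_1=5d$, we construct up to $J$ bands of degrees. Given $K_j$, stop if $w_\infty\ge W(K_j)/2$. Otherwise let $M_j$ be the least integer such that the band $\mathcal B_j=(K_j,M_j]$ has mass

$$m_j:=\sum_{k\in\mathcal B_j}w_k\ge W(K_j)/2,$$

and put $K_{j+1}=LM_j$. By minimality, $W(M_j-1)>W(K_j)/2$. Lemma E.2 then gives $W(K_{j+1})\ge\beta W(K_j)$ for an absolute $\beta\in(0,1)$.

Put $\tau=\beta^JW(5d)/2$. If the construction stops at some $j\le J$, then $w_\infty\ge\tau$. By (A.2), the variance is then at least $\tau/N$.

Otherwise $m_j\ge\tau$ for all $j\le J$. Define

$$c_k=\tau\gamma^{J-j}w_k/m_j\qquad(k\in\mathcal B_j),$$

and $c_k=0$ outside the bands. Then $0\le c_k\le w_k$. The function $F/\tau=\tau^{-1}\sum_kc_kP_k$ is a convex combination of sums as in Lemma E.3, with one degree taken from each band. Hence $F\ge-\tau/(2N)$ and $F(1)\ge\tau$. By Lemma A.1 and (A.2), the variance is at least $\tau/(2N)$.

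In both cases the result follows from $\beta^J\ge cN^{-C/d}$ and $W(5d)\asymp\psi(d^{-1/2})$. For a cone, $w_\infty=0$, and the argument applies to every $V$ through the first inequality in (A.2).

**Proof of part 2.** We use a sequential balancing scheme, in the spirit of the online thinning of Dwivedi et al. (2019).

Let $\mathbf y(x)\in\mathbb R^D$ list the harmonics $Y_{kl}(x)$ of even degrees $2\le k\le\delta d$. Choose $\delta=\delta(a)\in(0,1)$ so small that

$$D\le\binom{d+\lfloor\delta d\rfloor}{d}\le e^{ad/4}.$$

The addition theorem gives $|\mathbf y(x)|=\sqrt D$.

Put $\mathbf s_n=\sum_{i\le n}\mathbf y(x_i)$. Given $x_1,\dots,x_n$, draw $x_{n+1}$ with density

$$1-\frac{\mathbf s_n\cdot\mathbf y(x)}{\sqrt D\,|\mathbf s_n|}$$

with respect to $\sigma$. If $\mathbf s_n=0$, which is always so when $D=0$, draw it uniformly. For $D>0$, orthonormality gives

$$E|\mathbf s_{n+1}|^2=E|\mathbf s_n|^2+D-2E|\mathbf s_n|/\sqrt D .$$

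Let $M=\lfloor N/2\rfloor$. Summing over $0\le n\le M$ gives $\sum_{n\le M}E|\mathbf s_n|\le MD^{3/2}$. So some $n\in[M/2,M]$ has $E|\mathbf s_n|\le2D^{3/2}$. Take $V^+=\{x_1,\dots,x_n\}$.

Each conditional density is a polynomial of degree at most $\delta d$. For $k>\delta d$ and $i<j$, we therefore have $EP_k(x_i\cdot x_j)=0$, and so $E\,\mathcal E_k(V^+)=1/n$. For even $k$ with $2\le k\le\delta d$, we have $\mathcal E_k(V^+)\le|\mathbf s_n|^2/n^2$.

By Markov's inequality, with probability at least $1/3$ both

$$|\mathbf s_n|\le6D^{3/2}\qquad\text{and}\qquad\sum_{k>\delta d}w_k\mathcal E_k(V^+)\le\frac3n\sum_{k>\delta d}w_k$$

hold. On this event, (A.2) gives

$$\operatorname{Var}(\hat p_{AT}^V)\le\frac{3W(\delta d)}n+\frac{36D^3\operatorname{Var}(\hat p_{AT})}{n^2}.$$

Now $n\ge N/6$ and $D^3\sqrt d\le C_ae^{ad}\le C_aN$. By Lemma E.2, the right side is at most $C_a\psi(d^{-1/2})/N$. For a cone, $\hat p^V_{AT}=g_A^V(T)$, so the bound holds for $R_N(A)$ too.

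The final assertion of the theorem follows because $N^{C/d}\le e^{Cb}$ when $N\le e^{bd}$. ∎
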